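\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\def\mc{\mathcal}
\def\mb{\mathbb}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{\bf Finite-order linear digital control of infinitely many undamped modes: a converse negative imaginary theorem for almost every sampling period}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Step-advanced negative imaginary (SANI) controllers, such as the discrete-time hybrid integrator-gain system (HIGS), are used for the robust digital control of negative imaginary (NI) plants. In this paper, we ask whether these properties are needed when the plant is known exactly. The plant has infinitely many undamped modes, subject to a summability condition on their residues and frequency gaps, in parallel with a finite-dimensional part that has no further undamped oscillations. For a single-input single-output plant and almost every sampling period, we show that a finite-order linear time-invariant controller can be asymptotically stabilizing only if the finite-dimensional part is stable and the flexible part is NI up to sign. Up to the same sign, the feedback seen by the flexible part must be SANI, with DC loop gain less than one. Conversely, under these two conditions on the plant, a HIGS with a copy of the stable part is stabilizing in balanced modal coordinates. The conditions on the plant remain necessary for finite-order periodic linear controllers whose control increments are square summable. As an example, for almost every sampling period, no such controller stabilizes a free undamped rod with any given finite set of point forces and displacement sensors.
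\end{abstract}

\section{INTRODUCTION}
Negative imaginary (NI) systems theory \cite{lanzon2008} was developed for flexible structures with colocated force actuators and position sensors. Such a structure has infinitely many lightly damped modes, and a controller designed for finitely many of them may destabilize the others. This is the spillover problem \cite{balas1978}. NI controllers avoid it by dissipating energy at all frequencies.

A digital version of the theory was given in \cite{shi2023}. There, it is shown that zero-order hold (ZOH) sampling preserves the NI dissipation inequality, and step-advanced negative imaginary (SANI) systems are proposed as controllers. Shi and Petersen \cite{shi2024} proved that the hybrid integrator-gain system (HIGS) \cite{deenen2017}, in its discrete-time form \cite{sharif2022}, is SANI. They also proved that a suitable HIGS stabilizes any minimal finite-dimensional single-input single-output (SISO) discrete-time NI plant with finite DC gain. This was extended to multivariable plants and tested experimentally in \cite{shi2026}.

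However, these results give sufficient conditions for finite-dimensional models. They leave open whether the same controller stabilizes the structure with all its modes, and whether a designer who knows the structure could dispense with the NI property. Converse results for NI systems \cite{khong2024} and for sampled-data passivity \cite{colgate1997} obtain necessity by requiring stability with a whole class of plants. For a single infinite-dimensional plant, sampled-data stabilizability is characterized in \cite{logemann2013} in an exponential sense. This cannot be achieved with infinitely many undamped modes, because a finite-rank feedback does not move the essential spectrum of the sampled plant. It is also known that sampling can destabilize particular continuous-time designs \cite{rebarber2002}. Conditions under which fast sampling preserves exponential, strong or polynomial stability are given in \cite{logemann2003,wakaiki2021,wakaiki2023}. These works do not determine which undamped structures can be stabilized by a finite-order digital controller, or by which controllers.

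In this paper, we answer both questions for SISO plants and linear time-invariant (LTI) controllers, for almost every sampling period. We assume a summability condition that holds for rods and beams with the usual force and displacement ports, and for sufficiency we use balanced modal coordinates. A stabilizing controller exists if and only if the plant is, up to sign, an NI structure plus a stable finite-dimensional system (Theorem \ref{thm:equiv}). In that case, a HIGS with a copy of the stable part is also stabilizing. When there is no finite-dimensional part, the stabilizing LTI controllers of an NI structure are exactly the SANI controllers that satisfy the DC gain condition and two nondegeneracy conditions (Theorem \ref{thm:all}). No robustness is required in these statements: there is one plant and one sampling period. The cause is aliasing. Sampling spreads the high-frequency modes over the whole unit circle, where they test the closed loop at every frequency. If the control increments are square summable, this argument also applies to periodic controllers and multivariable plants (Theorem \ref{thm:PR}).

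The remainder of the paper has four sections. Section \ref{sec:pre} recalls discrete-time NI systems and the HIGS, and describes the plant. Section \ref{sec:main} proves the necessity results and then the stability results. Section \ref{sec:example} applies them to an elastic rod. Section \ref{sec:conclusion} gives conclusions and open questions.

Notation: $j=\sqrt{-1}$, $\mb T=\{z:|z|=1\}$ and $\mb E=\{z:|z|>1\}\cup\{\infty\}$. $\langle F\rangle_r$ is the mean of $F$ over $|z|=r$. A radial limit at $\lambda$ is taken along $z=r\lambda$, $r\downarrow1$. $\|\cdot\|$ is the Euclidean, $\ell_2$ or induced norm, and $^*$ is the adjoint. $C$ without a subscript or accent is a positive constant that may change from line to line. The transform of a sequence is $\widehat x(z)=\sum_{k\geq0}x_kz^{-k}$. We often use that $x_k\to0$ implies
\begin{equation}\label{eq:abel}
(r-1)\max_{|z|=r}\|\widehat x(z)\|\to0,\qquad (r-1)\langle\|\widehat x\|^2\rangle_r\to0\qquad\text{as } r\downarrow1.
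\end{equation}

\section{PRELIMINARIES}\label{sec:pre}
\subsection{Discrete-time NI systems}
\begin{definition}\label{def:NI}\cite{shi2023}
A system $x_{k+1}=f(x_k,u_k)$, $y_k=\varphi(x_k)$ is NI if some positive definite function $V$ satisfies
\[
V(x_{k+1})-V(x_k)\leq u_k^T(y_{k+1}-y_k)
\]
along all trajectories. A system obtained from an NI system by taking $y_{k+1}$ as the output at step $k$ is SANI.
\end{definition}

We call a scalar function positive real (PR) if it is analytic in $\mb E$ with nonnegative real part. Complex coefficients are allowed. The following facts, and the theorems of Fatou and Privalov used later, can be found in \cite{koosis1998}.

\begin{lemma}\label{lem:herglotz}
(a) A function $F$ is PR if and only if $F(z)=j\alpha+\int_{\mb T}\frac{z+\zeta}{z-\zeta}\,d\mu(\zeta)$ with $\alpha$ real and $\mu$ a finite nonnegative measure. The atom $\mu(\{\zeta\})$ is the radial limit of $\frac{z-\zeta}{2z}F(z)$ at $\zeta$.

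(b) If $F\not\equiv0$ is PR, then so is $1/F$. Hence, $F$ has no zeros in $\mb E$, and $|F(z)|\geq(|z|-1)/C$ for $1<|z|\leq2$.
\end{lemma}

We say that a proper real-rational function $K$ is SANI if it has no pole at $1$ and $(1-z^{-1})K(z)$ is PR. The next lemma relates this to Definition \ref{def:NI}.

\begin{lemma}\label{lem:SANI}
Let $K\not\equiv0$ be SANI and let $(\widetilde A,\widetilde B,\widetilde C)$ be a minimal realization of $K(z)/z$. Then
\begin{equation}\label{eq:SANI}
\widetilde x_{k+1}=\widetilde A\widetilde x_k+\widetilde By_k,\qquad u_k=\widetilde C\widetilde x_{k+1}
\end{equation}
is an SANI system with a storage function $\widetilde V=\frac12\widetilde x^T\Pi\widetilde x$, $\Pi>0$, and $K(1)=\widetilde C\Pi^{-1}\widetilde C^T$.
\end{lemma}
\begin{proof}
The map from $y_k$ to $\widetilde C(\widetilde x_{k+1}-\widetilde x_k)$ has transfer function $(1-z^{-1})K$. Its realization $(\widetilde A,\widetilde B,\widetilde C(\widetilde A-I),\widetilde C\widetilde B)$ is minimal because $\widetilde A-I$ is invertible. The positive real lemma \cite{hitz1969} gives $\Pi>0$ with $\widetilde V(\widetilde x_{k+1})-\widetilde V(\widetilde x_k)\leq y_k\widetilde C(\widetilde x_{k+1}-\widetilde x_k)$. By \cite[Theorem 3]{shi2023}, this inequality implies $\widetilde C=\widetilde B^T(I-\widetilde A)^{-T}\Pi$, which gives the formula for $K(1)$.
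\end{proof}

\subsection{The discrete-time HIGS}
We use the model in \cite{shi2024}, with parameters $\omega_h,k_h>0$, input $e_k$ and output $\widetilde x_{k+1}$:
\begin{equation}\label{eq:HIGS}
\widetilde x_{k+1}=\begin{cases}
\widetilde x_k+\omega_he_k,&\text{if }(\widetilde x_k+\omega_he_k)e_k\geq\frac1{k_h}(\widetilde x_k+\omega_he_k)^2,\\
k_he_k,&\text{otherwise.}
\end{cases}
\end{equation}

\subsection{Undamped structures under ZOH sampling}
Consider the plant
\begin{equation}\label{eq:plant}
\dot x=A_0x+B_0u,\qquad \dot\xi_n=j\omega_n(\xi_n-b_nu),\qquad y=C_0x+\sum_nc_n\xi_n,
\end{equation}
where $u\in\mb R^p$, $y\in\mb R^q$, and modal indices run over the nonzero integers. The real finite-dimensional state $x$, which may be absent, represents filters, rigid-body motion and unstable dynamics. The frequencies satisfy $0<\omega_1<\omega_2<\cdots\to\infty$ and $\omega_{-n}=-\omega_n$. The rows $b_n$ and columns $c_n$ are nonzero and square summable, and $\xi=(\xi_n)\in\ell_2$. Replacing $n$ by $-n$ conjugates $\xi_n$, $b_n$ and $c_n$. Define the residues and gaps
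\[
\rho_n=c_nb_n,\qquad d_n=\min\Big\{1,\ \min_{l\neq n}|\omega_l-\omega_n|\Big\}.
\]

\begin{assumption}\label{ass}
The matrix $A_0$ has no nonzero imaginary eigenvalue, and $\sum_n(\|\rho_n\|/d_n)^\nu<\infty$ for some $\nu\in(0,1)$.
\end{assumption}

The first condition says that all undamped oscillations are listed among the $\xi_n$. The second holds, for example, if the gaps are bounded below and $\|\rho_n\|=O(n^{-2})$.

In the SISO case, the modes $\pm n$ have transfer function $2(\omega_n^2\re\rho_n+\omega_ns\im\rho_n)/(s^2+\omega_n^2)$, which is NI exactly when $\rho_n>0$. Hence, we call the flexible part \emph{NI up to sign} if $\sigma\rho_n>0$ for all $n$, for one $\sigma\in\{1,-1\}$. Its DC gain is $g=\sum_n\rho_n$. We call the modal coordinates \emph{balanced} if $|c_n/b_n|$ is bounded and bounded away from zero. Energy coordinates of a colocated structure have this property. Our necessity results do not require it.

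ZOH sampling with period $h$ gives
\[
x_{k+1}=Ax_k+Bu_k,\qquad \xi_{n,k+1}=b_nu_k+\zeta_n(\xi_{n,k}-b_nu_k),
\]
where $A=e^{A_0h}$, $B=\int_0^he^{A_0t}B_0\,dt$ and $\zeta_n=e^{j\omega_nh}$. The transfer matrix is
\begin{equation}\label{eq:G}
G(z)=G_0(z)+\sum_n\rho_n\frac{1-\zeta_n}{z-\zeta_n},\qquad G_0(z)=C_0(zI-A)^{-1}B.
\end{equation}
Let $v_k=u_k-u_{k-1}$, with $u_{-1}=0$, and let $\eta_{n,k}=\xi_{n,k}-b_nu_k$. Then
\begin{equation}\label{eq:eta}
\eta_{n,k}=\zeta_n\eta_{n,k-1}-b_nv_k\quad(k\geq1),\qquad \widehat\eta_n(z)=\frac z{z-\zeta_n}\big(\xi_{n,0}-b_n\widehat v(z)\big).
\end{equation}

By a \emph{linear controller} we always mean a real finite-dimensional system
\[
x^c_{k+1}=A^c_kx^c_k+B^c_ky_k,\qquad u_k=C^c_kx^c_k+D^c_ky_k,
\]
whose matrices are periodic in $k$, with some period $L\geq1$. If $L=1$, it is LTI and its transfer matrix is denoted by $K$. A controller is \emph{stabilizing} if the closed loop is Lyapunov stable and every trajectory, from every starting time, converges to zero in norm. The plant state then also converges between samples. For linear loops we allow complex initial states, which does not affect stability.

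\section{MAIN RESULTS}\label{sec:main}
\subsection{Aliasing of the high-frequency modes}
Let $\Psi$ be the set of limit points of $\rho_n/\|\rho_n\|$ as $|n|\to\infty$. It is a nonempty compact set of rank-one matrices. Fix a countable dense subset $\Psi_0\subseteq\Psi$, and let $\mc C$ be the closed convex cone generated by $\Psi$. For $L\geq1$, put $\epsilon=e^{2\pi j/L}$ and
\[
\mathbf G(z)=\diag\big(G(z),G(\epsilon z),\dots,G(\epsilon^{L-1}z)\big),\qquad S(\zeta)=\sum_l\frac{\|\rho_l\|}{|\zeta^L-\zeta_l^L|}.
\]
The following lemma finds, near almost every point of $\mb T$, modes that are isolated from all the others on the scale of their own residues.

\begin{lemma}\label{lem:alias}
Under Assumption \ref{ass}, almost every $h>0$ has the following properties.

(a) The points $\zeta_n$ are distinct and different from $1$.

(b) For every $L\geq1$, every $\psi\in\Psi_0$ and almost every $\zeta\in\mb T$, we have $S(\zeta)<\infty$, and $\mathbf G(\zeta)$ is the nontangential limit of $\mathbf G$ at $\zeta$. Moreover, along some sequence of indices with $|n|\to\infty$, we have $\zeta_n\to\zeta$ and
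\begin{equation}\label{eq:zoom}
\mathbf G\big(\zeta_n(1+\|\rho_n\|s)\big)\to\mathbf G(\zeta)-\frac{1-\zeta^{-1}}s\diag(\psi,0,\dots,0),
\end{equation}
uniformly on compact subsets of $\{\re s>0\}$.
\end{lemma}
\begin{proof}
Property (a) fails for only countably many $h$. For (b), it suffices to fix $L$, $\psi$ and a compact interval $J\subset(0,\infty)$ of periods. Choose an infinite index set $\mc N$ along which $\rho_n/\|\rho_n\|\to\psi$. Let $S^M$ be the part of the sum $S$ with $|l|\leq M$, and let $S_n=\sum_{l\neq n}\|\rho_l\|/|\zeta_n^L-\zeta_l^L|$. These quantities depend on $h$.

\noindent\textit{\textbf{Step 1}}. We bound the tails. Since $\nu<1$, the function $|e^{jt}-1|^{-\nu}$ is locally integrable and periodic. Hence, $\int_J|e^{jLh\omega}-1|^{-\nu}dh\leq C\min\{1,|\omega|\}^{-\nu}$ for $\omega\neq0$. Using $(\sum a_l)^\nu\leq\sum a_l^\nu$ for $a_l\geq0$, we obtain, for all $|n|>M$,
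\begin{equation}\label{eq:tail}
\int_J\big(S_n-S^M(\zeta_n)\big)^\nu dh+\int_J\big\langle(S-S^M)^\nu\big\rangle_1\,dh\leq C\sum_{|l|>M}\Big(\frac{\|\rho_l\|}{d_l}\Big)^\nu.
\end{equation}
The right-hand side is independent of $n$ and tends to zero as $M\to\infty$. Similarly, $\langle S^\nu\rangle_1<\infty$, so $S$ is finite almost everywhere on $\mb T$.

\noindent\textit{\textbf{Step 2}}. Let $\phi\geq0$ be a compactly supported Lipschitz function on $\mb T\times\mb R$, and set $\phi(\zeta,\infty)=0$. We claim that for each measurable $E\subseteq J$,
\begin{equation}\label{eq:mix}
\int_E\phi(\zeta_n,S_n)\,dh\to\int_E\big\langle\phi(\cdot,S(\cdot))\big\rangle_1\,dh\qquad\text{as }|n|\to\infty.
\end{equation}
The function $\phi(\zeta,S^M(\zeta))$ is continuous in $(h,\zeta)\in J\times\mb T$. It is therefore a uniform limit of finite sums $\sum_ia_i(h)\zeta^i$ with continuous $a_i$. Since $\zeta_n=e^{j\omega_nh}$ and $|\omega_n|\to\infty$, the Riemann--Lebesgue lemma gives (\ref{eq:mix}) with $S^M(\zeta_n)$ and $S^M$ in place of $S_n$ and $S$. We have $|\phi(\zeta,a)-\phi(\zeta,a')|\leq C|a-a'|^\nu$, so (\ref{eq:tail}) allows us to let $M\to\infty$. This proves the claim.

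Take $E$ to be the set of $h\in J$ such that $\phi(\zeta_n,S_n)=0$ for all but finitely many $n\in\mc N$. The left-hand side of (\ref{eq:mix}) tends to zero along $\mc N$. Hence, for almost every $h\in E$, $\phi(\zeta,S(\zeta))=0$ for almost every $\zeta$. Apply this to countably many functions $\phi$ whose sets $\{\phi>0\}$ form a base of $\mb T\times\mb R$. It follows that, for almost every $h$ and then for almost every $\zeta$, each neighborhood of $(\zeta,S(\zeta))$ contains $(\zeta_n,S_n)$ for infinitely many $n\in\mc N$. Thus, along a subsequence of $\mc N$,
\begin{equation}\label{eq:sub}
\zeta_n\to\zeta,\qquad S_n\to S(\zeta)<\infty.
\end{equation}

\noindent\textit{\textbf{Step 3}}. Fix such a $\zeta$ for which no $\epsilon^\mu\zeta$ is a pole of $G_0$. If $\zeta'\in\mb T$, $|z|>1$ and $|z-\zeta'|\leq C(|z|-1)$, then
\begin{equation}\label{eq:cone}
|\zeta'^L-\zeta_l^L|\leq L|\epsilon^\mu\zeta'-\zeta_l|\leq L(1+C)|\epsilon^\mu z-\zeta_l|
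\end{equation}
for all $l$ and $\mu$. With $\zeta'=\zeta$, dominated convergence gives the nontangential limit.

Now let $z=\zeta_n(1+\|\rho_n\|s)$, with $s$ in a compact subset of $\{\re s>0\}$, and consider the series (\ref{eq:G}) for $G(\epsilon^\mu z)$. The term $l=n$ tends to $-(1-\zeta^{-1})\psi/s$ if $\mu=0$, and to zero if $0<\mu<L$. The terms with $|l|\leq M$ tend to their values at $\epsilon^\mu\zeta$. By (\ref{eq:cone}) with $\zeta'=\zeta_n$, the remaining terms have total norm at most $C(S_n-S^M(\zeta_n))$. By (\ref{eq:sub}), this bound tends to $C(S(\zeta)-S^M(\zeta))$, which is arbitrarily small for large $M$. This proves (\ref{eq:zoom}).
\end{proof}

We call $h$ \emph{generic} if it has the properties in Lemma \ref{lem:alias}. This notion does not involve a controller. In all the results below, the controller may therefore be designed with exact knowledge of both the plant and $h$.

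\subsection{Necessity of the NI property}
Suppose a linear controller is stabilizing. Add a signal $w_k$ to the measurement. From zero initial states, we have $u_k=\sum_{i\leq k}t_{k,i}w_i$, where the kernel $t_{k,i}=t_{k+L,i+L}$ is bounded. Define
\[
T(z)=\sum_{l\geq0}\Big(\frac1L\sum_{i=0}^{L-1}t_{i+l,i}\Big)z^{-l},\qquad P(z)=(1-z^{-1})T(z).
\]
Both functions are analytic in $\mb E$. For an LTI controller, $T=K(I-GK)^{-1}$.

To interpret $T$, start the loop at each of the times $0,\dots,L-1$, counting time from the start. Use the same plant state, the same finitely supported $w$, and zero controller state. The average of the $L$ resulting plant trajectories is again a plant trajectory, and it converges to zero. Its input is
\begin{equation}\label{eq:avg}
\widehat u=T(\widehat w+\widehat y^{\,0}),
\end{equation}
where $y^0$ is the unforced output of the plant.

\begin{lemma}\label{lem:interp}
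Suppose a linear controller is stabilizing.

(a) For each $n$, $\frac z{z-\zeta_n}b_nP(z)c_n$ has radial limit $1$ at $\zeta_n$.

(b) If $a$ is a left eigenvector of $A$ with eigenvalue $\lambda$, $|\lambda|\geq1$, then $aB\neq0$ and $aBT(z)$ has radial limit $0$ at $\lambda$.
\end{lemma}
\begin{proof}
For (a), take $w=0$ and $\xi_{n,0}=1$, with all other states zero. By (\ref{eq:eta}) and (\ref{eq:avg}),
\[
\widehat\eta_n=\frac z{z-\zeta_n}\Big(1-\frac z{z-\zeta_n}b_nPc_n\Big).
\]
Since $\eta_{n,k}\to0$, the claim follows from (\ref{eq:abel}). For (b), $aB=0$ would give $ax_k=\lambda^kax_0$, contrary to stability. With zero initial state and an impulse $w$, we have $(z-\lambda)a\widehat x=aBTw_0$. Since $x_k\to0$, the left-hand side has radial limit $0$ at $\lambda$.
\end{proof}

\begin{theorem}\label{thm:PR}
Suppose Assumption \ref{ass} holds and $h$ is generic. Suppose a linear controller is stabilizing and at least one of the following holds:
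\begin{enumerate}
\item[\textup{(C1)}] the plant is SISO and the controller is LTI;
\item[\textup{(C2)}] $\sum_k\|u_{k+1}-u_k\|^2<\infty$ along every closed-loop trajectory.
\end{enumerate}
Then $F_\psi(z)=\tr(\psi P(z))$ is PR for every $\psi\in\mc C$.
\end{theorem}
\begin{proof}
By linearity and continuity in $\psi$, it suffices to consider $\psi\in\Psi_0$. We first prove that
\begin{equation}\label{eq:bdry}
\re F_\psi(\zeta)\geq0\quad\text{for almost every }\zeta\in\mb T.
\end{equation}
We use frequency lifting (see, e.g., \cite{bittanti2009}). A causal operator with an $L$-periodic kernel $t_{k,i}$ acts by
\[
\widehat u(z)=\sum_{\mu=0}^{L-1}T_\mu(z)\widehat w(\epsilon^\mu z),\qquad T_\mu(z)=\sum_{l\geq0}\Big(\frac1L\sum_{i=0}^{L-1}t_{i+l,i}\epsilon^{\mu i}\Big)z^{-l}.
\]
It thus acts on the stacked vector $(\widehat w(\epsilon^\mu z))_{\mu=0}^{L-1}$ as a matrix function. The plant gives $\mathbf G$, and the controller gives a proper rational matrix $\mathbf K$. The leading block of $\mathbf K(I-\mathbf G\mathbf K)^{-1}$ is $T$. The map from $w$ to $y+w$ has a bounded kernel, so $(I-\mathbf G\mathbf K)^{-1}$ is analytic in $\mb E$. Hence,
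\[
\Delta=\det(I-\mathbf G\mathbf K)
\]
has no zeros in $\mb E$.

The function $\Delta$ has finitely many poles in $\mb E$, and $\Delta(\infty)=1$. By Privalov's uniqueness theorem, its nontangential limit $\Delta(\zeta)$ cannot vanish on a set of positive measure. Take $\zeta$ as in Lemma \ref{lem:alias}(b), not a pole of $\mathbf K$ and with $\Delta(\zeta)\neq0$. Since $\psi$ has rank one, (\ref{eq:zoom}) and the determinant formula for a rank-one update give
\begin{equation}\label{eq:det}
\Delta\big(\zeta_n(1+\|\rho_n\|s)\big)\to\Delta(\zeta)\Big(1+\frac{F_\psi(\zeta)}s\Big),
\end{equation}
locally uniformly in $\{\re s>0\}$. If $\re F_\psi(\zeta)<0$, the limit has a zero in this half-plane. By Hurwitz's theorem, so does the left-hand side for large $|n|$. This gives a zero of $\Delta$ in $\mb E$, which is a contradiction. Hence, (\ref{eq:bdry}) holds.

It remains to pass from $\mb T$ to $\mb E$.

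\noindent\textit{\textbf{Case 1}}. Suppose (C2) holds. Then the coefficients of $P$ are square summable, so $F_\psi$ is the Poisson integral of its boundary values. By (\ref{eq:bdry}), it is PR.

\noindent\textit{\textbf{Case 2}}. Suppose (C1) holds. Now $\psi$ is a number of modulus one, and $K\not\equiv0$ by Lemma \ref{lem:interp}(a). The identity
\[
\frac{1-\zeta}{z-\zeta}=\frac{z+1}{2z}-\frac{z-1}{2z}\,\frac{z+\zeta}{z-\zeta}
\]
and $1/T=1/K-G$ give
\begin{equation}\label{eq:HR}
\frac2P=H+R,\qquad H=\sum_n\rho_n\frac{z+\zeta_n}{z-\zeta_n},\qquad R=\frac{2z}{(z-1)Q}-g\,\frac{z+1}{z-1},
\end{equation}
where $Q=K/(1-G_0K)$. By Lemma \ref{lem:interp}(a), $\frac{z-\zeta_n}{2z}(H+R)$ has radial limit $\rho_n$ at $\zeta_n$. By dominated convergence, so does $\frac{z-\zeta_n}{2z}H$. Hence, the rational function $R$ has no pole at any $\zeta_n$. Also,
\begin{equation}\label{eq:reF}
\re F_\psi=\tfrac12|P|^2\re\big(\bar\psi(H+R)\big),
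\end{equation}
so $\re(\bar\psi(H+R))\geq0$ almost everywhere on $\mb T$.

\noindent\textit{\textbf{Step 2a}}. We show that every $\bar\psi\rho_n$ is real. Put $\zeta=\zeta_ne^{j\delta t}$ with $1\leq t\leq2$, and let $\delta\to0$ with a fixed sign. The $n$th term of $|\delta|H(\zeta)$ tends to $-2j\sgn(\delta)\rho_n/t$, and $|\delta|R(\zeta)\to0$. The integrals
\[
\int_1^2|\delta|^\nu\,|\zeta_ne^{j\delta t}-\zeta_l|^{-\nu}\,dt
\]
are bounded uniformly in $l$ and in $0<|\delta|\leq1$, and they tend to zero for each $l\neq n$. Since $\sum_l|\rho_l|^\nu<\infty$, the sum of the other terms of $|\delta|H(\zeta)$ tends to zero in measure on $[1,2]$. Therefore, $\sgn(\delta)\im(\bar\psi\rho_n)\geq0$ for both signs, and $\bar\psi\rho_n$ is real. It follows that $\re(\bar\psi H)=0$ almost everywhere on $\mb T$. Hence, $\re(\bar\psi R)\geq0$ on $\mb T$ away from the poles of $R$.

\noindent\textit{\textbf{Step 2b}}. We estimate the two terms in (\ref{eq:reF}) on $|z|=r$. Let $a_{n,k}$ be the sequence with transform $\frac z{z-\zeta_n}P(z)$. The response to a unit impulse $w$ has $\eta_{n,k}=-b_na_{n,k}$, so $\sum_n|b_na_{n,k}|^2\to0$ as $k\to\infty$. The response to an initial modal state has $v_k=\sum_nc_na_{n,k}\xi_{n,0}$, so Lyapunov stability gives $\sup_k\sum_n|c_na_{n,k}|^2<\infty$. By the Cauchy--Schwarz inequality,
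\[
\alpha_k:=\sum_n|\rho_n||a_{n,k}|^2\to0,\qquad\sum_n\rho_na_{n,k}\to0.
\]
Since each $\bar\psi\rho_n$ is real, Parseval's identity gives, as $r\downarrow1$,
\begin{equation}\label{eq:Hest}
\big\langle|P|^2|\re(\bar\psi H)|\big\rangle_r\leq\sum_n|\rho_n|\Big\langle|P|^2\frac{r^2-1}{|z-\zeta_n|^2}\Big\rangle_r=(1-r^{-2})\sum_k\alpha_kr^{-2k}\to0.
\end{equation}

Write $R=N/D$ with coprime polynomials, and choose polynomials $N_1,D_1$ with $N_1N+D_1D=1$. The function $\re(\bar\psi N\bar D)$ is smooth and is nonnegative on $\mb T$. Hence, for $|z|=r\in(1,2]$,
\[
\re(\bar\psi R)\geq-C(r-1)/|D|^2.
\]
We have $P/D=N_1RP+D_1P$ and $RP=2-HP=2+gP-2\sum_n\rho_n\widehat a_n$. Both $P$ and $RP$ are transforms of sequences that tend to zero. By (\ref{eq:abel}), $(r-1)\langle|P/D|^2\rangle_r\to0$.

Together with (\ref{eq:reF}) and (\ref{eq:Hest}), this shows that the negative part of $\re F_\psi$ has mean tending to zero on $|z|=r$ as $r\downarrow1$. Fix $z\in\mb E$, apply the Poisson formula on these circles, and let $r\downarrow1$. We obtain $\re F_\psi(z)\geq0$.
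\end{proof}

Theorem \ref{thm:PR} concerns the closed loop. We now deduce the properties of the plant and the controller separately.

\begin{theorem}\label{thm:converse}
Suppose the plant (\ref{eq:plant}) is SISO, Assumption \ref{ass} holds and $h$ is generic. Suppose a linear controller is stabilizing, and that it is LTI or satisfies \textup{(C2)}. Then:

(a) there is $\sigma\in\{1,-1\}$ such that $\sigma\rho_n>0$ for all $n$;

(b) $A_0$ is Hurwitz;

(c) if the controller is LTI and $Q=K/(1-G_0K)$, then $\sigma Q$ is SANI and $0<Q(1)g<1$.
\end{theorem}
\begin{proof}
Take $\psi\in\Psi$. By Theorem \ref{thm:PR} and Lemma \ref{lem:interp}(a), $\psi P$ is PR and not identically zero. Hence, $2/(\psi P)$ is PR. By Lemmas \ref{lem:herglotz} and \ref{lem:interp}(a), its atom at $\zeta_n$ is $\rho_n/\psi$, so $\rho_n/\psi>0$ for all $n$. Since $\rho_{-n}=\bar\rho_n$, the number $\psi$ is real. This proves (a) with $\sigma=\psi$.

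If $A_0$ is not Hurwitz, then by Assumption \ref{ass}, $A$ has an eigenvalue $\lambda$ with $|\lambda|>1$ or $\lambda=1$. By Lemma \ref{lem:interp}(b), $P(\lambda)=0$ in the first case, and $P(r)=o(r-1)$ in the second. Both contradict Lemma \ref{lem:herglotz}(b). This proves (b).

For (c), remove the atoms at the points $\zeta_n$ from the measure of $2\sigma/P$. By (\ref{eq:HR}), the remaining nonnegative measure represents $\sigma R$. Hence,
\[
\frac2{(1-z^{-1})\sigma Q}=\sigma R+|g|\frac{z+1}{z-1}
\]
is PR. Its atom at $1$ is finite, is at least $|g|$, and equals $1/(\sigma Q(1))$. Thus, $\sigma Q$ is SANI and $0<Q(1)g\leq1$. The controller and the state $x$ together realize $Q$ as the map from $\sum_nc_n\xi_n$ to $u$. If $Q(1)g=1$, this realization has a trajectory with constant input $g$ and constant output $1$. With $\xi_n=b_n$, it forms a closed-loop trajectory that does not tend to zero. Hence, $Q(1)g<1$.
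\end{proof}

For multivariable plants, the same argument applies to a rigid-body or unstable mode whose shape at the actuators and sensors recurs at high frequencies.

\begin{corollary}\label{cor:MIMO}
Suppose Assumption \ref{ass} holds, $h$ is generic and $A_0$ is not Hurwitz. Suppose $B_0=B_1b_0$ and $C_0=c_0C_1$, where $(A_0,B_1,C_1)$ is SISO and $c_0b_0\in\mc C$. Then no linear controller is stabilizing and satisfies \textup{(C2)}.
\end{corollary}
\begin{proof}
Suppose there is one. By Theorem \ref{thm:PR}, $b_0Pc_0$ is PR. By Lemma \ref{lem:interp}(b), $b_0T$ has radial limit $0$ at $1$ or at a point of $\mb E$. Hence, $b_0Tc_0\equiv0$ by Lemma \ref{lem:herglotz}(b). Take $w=0$, zero modal states and any $x_0$. Then $y^0$ is a scalar signal times $c_0$, so (\ref{eq:avg}) gives $b_0u_k=0$. The averaged trajectory has $x_k=A^kx_0$, which does not tend to zero for some $x_0$.
\end{proof}

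\subsection{Stability for the interconnection of an undamped NI structure and a HIGS}
Bounded trajectories in $\ell_2$ need not be precompact, so the invariance argument of \cite{shi2024} is not available. We use the following lemma instead. The convergence of the projected iteration in its proof is a case of a theorem of Kwapie\'n and Mycielski on the Kaczmarz algorithm \cite{kwapien2001}. We include a proof for completeness.

\begin{lemma}\label{lem:detect}
Let $U=\diag(\lambda_n)$ on $\ell_2$, where the $\lambda_n\in\mb T$ are distinct. Let $\beta\in\ell_2$ have no zero entry. If $X_k-UX_{k-1}$ is a multiple of $\beta$ for all $k\geq1$ and $\sum_k|\beta^*X_k|^2<\infty$, then $X_k\to0$.
\end{lemma}
\begin{proof}
Normalize $\|\beta\|=1$ and let $\Gamma=(I-\beta\beta^*)U$. Then $X_k=\Gamma X_{k-1}+\beta\beta^*X_k$. Since $\Gamma$ is a contraction with range orthogonal to $\beta$, induction gives
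\[
\|X_k-\Gamma^{k-i}X_i\|^2\leq\sum_{l>i}|\beta^*X_l|^2\qquad(k\geq i).
\]
It therefore suffices to show that $\mc M=\{X:\Gamma^kX\to0\}$ is the whole space.

Let $F(z)=\sum_n|\beta_n|^2\frac z{z-\lambda_n}$ and $Y_k=\Gamma^k\beta$. Each $Y_k-UY_{k-1}$ is a multiple of $\beta$, and $\beta^*\widehat Y=1$. Hence, the $n$th entry of $\widehat Y$ is $\beta_nz/((z-\lambda_n)F)$. By Parseval's identity,
\[
(1-r^{-2})\sum_k\|Y_k\|^2r^{-2k}=\Big\langle\frac{2\re F-1}{|F|^2}\Big\rangle_r.
\]
The integrand lies in $[0,1]$, and $|F|\geq1/2$. The function $2\re F-1$ is the Poisson integral of a discrete measure, so it has radial limit zero almost everywhere by Fatou's theorem. Thus, both sides tend to zero as $r\downarrow1$. Since $\|Y_k\|$ is nonincreasing, $\beta\in\mc M$.

The subspace $\mc M$ is closed and $\Gamma$-invariant. As it contains $\beta$, it is also $U$-invariant. The averages $\frac1k\sum_{i=0}^{k-1}(\bar\lambda_nU)^i\beta$ converge to $\beta_n$ times the $n$th basis vector. Hence, $\mc M$ contains every basis vector.
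\end{proof}

We connect the HIGS (\ref{eq:HIGS}) to a SISO plant through a copy of the finite-dimensional part:
\begin{equation}\label{eq:IM}
x'_{k+1}=Ax'_k+Bu_k,\qquad e_k=\sigma(y_k-C_0x'_k),\qquad u_k=\widetilde x_{k+1}.
\end{equation}
If $x$ is absent and $\sigma=1$, this is the positive feedback loop of \cite{shi2024}.

\begin{theorem}\label{thm:HIGS}
Suppose the plant (\ref{eq:plant}) is SISO with balanced modal coordinates, $A_0$ is Hurwitz and $\sigma\rho_n>0$ for all $n$. Suppose the $\zeta_n$ are distinct and different from $1$. If $\omega_h>0$ and $0<k_h<1/|g|$, then the controller (\ref{eq:HIGS}), (\ref{eq:IM}) is stabilizing and satisfies \textup{(C2)}. The same holds if (\ref{eq:HIGS}) is replaced by $\widetilde x_{k+1}=k_he_k$.
\end{theorem}
\begin{proof}
We first show that the HIGS satisfies
\begin{equation}\label{eq:relax}
\widetilde x_{k+1}-\widetilde x_k=\theta_k(k_he_k-\widetilde x_k),\qquad\frac{\omega_h}{k_h+\omega_h}\leq\theta_k\leq1.
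\end{equation}

\noindent\textit{\textbf{Case 1}}. In the integrator mode with $e_k\neq0$, the condition in (\ref{eq:HIGS}) reads $\omega_h\leq k_h-\widetilde x_k/e_k\leq k_h+\omega_h$. We take $\theta_k=\omega_h/(k_h-\widetilde x_k/e_k)$. If $e_k=0$, the condition forces $\widetilde x_k=0$, and we take $\theta_k=1$.

\noindent\textit{\textbf{Case 2}}. In the gain mode, we take $\theta_k=1$. This also covers the linear controller in the statement.

Since the coordinates are balanced, a bounded and boundedly invertible rescaling gives $b_n=\sigma c_n=|\rho_n|^{1/2}$. Write $b=(b_n)$, and let $\xi_k$ now denote the whole modal state at step $k$. Then $\|b\|^2=|g|$ and $e_k=b^*\xi_k+\delta_k$, where $\delta_k=\sigma C_0A^k(x_0-x'_0)$ decays exponentially. Define
\[
\gamma=\sqrt{1/k_h-|g|},\qquad
X_k=\begin{bmatrix}\xi_k-b\widetilde x_k\\-\gamma\widetilde x_k\end{bmatrix},\qquad
\beta=\sqrt{k_h}\begin{bmatrix}b\\\gamma\end{bmatrix},\qquad
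U=\begin{bmatrix}\diag(\zeta_n)&0\\0&1\end{bmatrix}.
\]
Then $\|\beta\|=1$ and $\sqrt{k_h}\,\beta^*X_k=k_hb^*\xi_k-\widetilde x_k$. By (\ref{eq:relax}),
\[
X_{k+1}=UZ_k,\qquad Z_k=X_k-\theta_k\beta\big(\beta^*X_k+\sqrt{k_h}\,\delta_k\big).
\]
The vectors $X_k$ and $Z_k$ differ only along $\beta$, and $\beta^*Z_k=(1-\theta_k)\beta^*X_k-\theta_k\sqrt{k_h}\,\delta_k$. By convexity,
\[
\|X_{k+1}\|^2\leq\|X_k\|^2-\theta_k|\beta^*X_k|^2+k_h\delta_k^2.
\]
Hence, $\sup_k\|X_k\|$ is at most a constant times the norm of the initial closed-loop state. Also, the sequences $\beta^*X_k$, $\beta^*Z_k$ and $\widetilde x_{k+1}-\widetilde x_k$ are square summable, which gives (C2). Lemma \ref{lem:detect} applied to $Z_k$ shows that $X_k\to0$. Thus, $\xi_k$, $\widetilde x_k$ and $u_k$ tend to zero. Finally, $x_k$ and $x'_k$ are the states of exponentially stable systems driven by $u_k$. They satisfy a bound of the same form and tend to zero.
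\end{proof}

\subsection{Necessary and sufficient conditions}
\begin{theorem}\label{thm:equiv}
Suppose the plant (\ref{eq:plant}) is SISO, has balanced modal coordinates and satisfies Assumption \ref{ass}. For every generic $h$, and hence for almost every $h>0$, the following are equivalent:
\begin{enumerate}
\item[(a)] some finite-order LTI controller is stabilizing;
\item[(b)] some finite-order periodic linear controller is stabilizing and satisfies \textup{(C2)};
\item[(c)] $A_0$ is Hurwitz and the flexible part is NI up to sign.
\end{enumerate}
In this case, every HIGS controller (\ref{eq:HIGS}), (\ref{eq:IM}) with $\sigma=\sgn g$ and $k_h|g|<1$ is stabilizing.
\end{theorem}
\begin{proof}
By Theorem \ref{thm:converse}, each of (a) and (b) implies (c). The other statements follow from Theorem \ref{thm:HIGS}.
\end{proof}

We can also describe all stabilizing LTI controllers of an NI structure.

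\begin{theorem}\label{thm:all}
In the setting of Theorem \ref{thm:equiv}, suppose $x$ is absent, $\rho_n>0$ for all $n$, and $h$ is generic. A minimal finite-order LTI controller $K$ is stabilizing if and only if:
\begin{enumerate}
\item[(a)] $K$ is SANI and $K(1)g<1$;
\item[(b)] $\re[(1-z^{-1})K(z)]$ is not identically zero on $\mb T$;
\item[(c)] the closed loop has no eigenvalue on $\mb T$.
\end{enumerate}
\end{theorem}
\begin{proof}
Suppose $K$ is stabilizing. Theorem \ref{thm:converse} gives (a), and (c) is immediate. If (b) fails, then $\re R=0$ on $\mb T$ in (\ref{eq:HR}). Step 2b in the proof of Theorem \ref{thm:PR} then applies with both $\psi=1$ and $\psi=-1$. Hence, $\re P=0$ and $P$ is constant. This contradicts Lemma \ref{lem:interp}(a).

Conversely, suppose (a)--(c) hold, and rescale so that $b_n=c_n=\sqrt{\rho_n}$. The realization (\ref{eq:SANI}) is controllable, and its unobservable subspace is $\ker\widetilde A$. We may therefore use it without affecting stability or (c). As in \cite{shi2023,shi2024}, let
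\[
W=\tfrac12\|\xi\|^2+\widetilde V(\widetilde x)-y\,\widetilde C\widetilde x.
\]
Since $y^2\leq g\|\xi\|^2$, $(\widetilde C\widetilde x)^2\leq2K(1)\widetilde V$ and $K(1)g<1$, the function $W$ is equivalent to the squared norm of the state. The plant satisfies the inequality in Definition \ref{def:NI} with equality for $V=\frac12\|\xi\|^2$. Hence, $W_k-W_{k+1}$ equals the dissipation of the controller. This is $\|\ell_k\|^2$, where $\ell_k$ is a linear function of $(\widetilde x_k,y_k)$. Thus, the closed-loop operator $\mc A$ is power bounded, and $\ell$ is square summable.

On $\mb T$, the transfer matrix from $y$ to $\ell$ has squared norm $\re[(1-z^{-1})K]$. By (b), it has an entry $\pi/\chi\not\equiv0$, where $\chi(z)=\det(zI-\widetilde A)$ and $\pi$ is a polynomial. With $z$ acting as the forward shift, $\pi(z)y$ is therefore square summable along every trajectory, and so is $\chi(z)\pi(z)\widetilde x$. It follows that $y$, $\widetilde x$ and $u$ are square summable for every initial state in the range of $(\chi\pi)(\mc A)$. For such states, (\ref{eq:eta}), the identity $b^*\eta_k=y_k-gu_k$ and Lemma \ref{lem:detect} give $\eta_k\to0$. Hence, $\mc A^k(\chi\pi)(\mc A)X\to0$ for every $X$.

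We now remove the linear factors $\mc A-\lambda I$ of $(\chi\pi)(\mc A)$ one at a time, preserving this convergence. If $|\lambda|>1$, the factor is invertible. If $|\lambda|<1$, we use that $X_{k+1}-\lambda X_k\to0$ implies $X_k\to0$. If $|\lambda|=1$, then (c) and the mean ergodic theorem for power bounded operators on a Hilbert space show that the factor has dense range. Convergence extends from this range by power boundedness. Hence, $\mc A^kX\to0$ for every $X$.
\end{proof}

\begin{remark}
In the setting of Theorem \ref{thm:all}, every stabilizing $K$ has $0<K(1)<1/g$ and, by Lemma \ref{lem:herglotz}(b), $K(\infty)>0$. This excludes integral action, added static stiffness and pure finite-difference velocity feedback. It also excludes every strictly proper controller, and hence every LTI controller with a one-step computational delay.
\end{remark}

\begin{remark}
The instability is not only marginal. In the same setting, suppose $K$ has all its poles in $|z|<1$ and is not SANI. Then $\re R<0$ on an arc of $\mb T$. The limit (\ref{eq:det}), whose derivation does not use stability, shows that $1-GK$ has infinitely many zeros in $|z|>1$. By Hurwitz's theorem, each of them persists if sufficiently little damping is added and sufficiently many modes are retained.
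\end{remark}

\section{EXAMPLE}\label{sec:example}
Consider a uniform elastic rod, which is the continuum limit of a mass-spring chain. Its displacement $\phi(t,a)$ at position $a\in[0,1]$ satisfies
\[
\phi_{tt}=\phi_{aa},\qquad\phi(t,0)=0,\qquad\phi_a(t,1)=u(t),\qquad y(t)=\phi(t,a_s),
\]
with $0<a_s\leq1$. For $n\geq1$, the frequencies are $\omega_n=(n-\frac12)\pi$ and the mode shapes are $\sqrt2\sin(\omega_na)$. If $\phi_n$ is the $n$th modal displacement, then $\xi_n=(\omega_n\phi_n-j\dot\phi_n)/\sqrt2$ satisfies (\ref{eq:plant}), and $\frac12\|\xi\|^2$ is the energy. We have
\[
b_n=\frac{\sin\omega_n}{\omega_n},\qquad c_n=\frac{\sin(\omega_na_s)}{\omega_n},\qquad\rho_n=\frac{\cos(\omega_n(1-a_s))}{\omega_n^2}.
\]
Assumption \ref{ass} holds with $\nu=3/4$ in each of the following cases. If some $b_n$ or $c_n$ vanishes, stabilization is clearly impossible, so we suppose that none does.

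\noindent\textit{\textbf{Colocated sensor}}. If $a_s=1$, then $\rho_n=\omega_n^{-2}$ and $g=1$. For irrational $h$, the $\zeta_n$ are distinct and different from $1$. By Theorem \ref{thm:HIGS}, the HIGS with $\omega_h=0.1$ and $k_h=0.6$, which is used for two masses in \cite{shi2024}, drives the energy of the rod to zero for every irrational $h$, however large.

\noindent\textit{\textbf{Displaced sensor}}. If $a_s<1$, the angle $\omega_n(1-a_s)$ starts in $(0,\pi/2)$ and increases in equal steps smaller than $\pi$. Hence, $\rho_n$ takes both signs. By Theorem \ref{thm:converse}, for almost every $h$, no finite-order LTI controller is stabilizing.

\noindent\textit{\textbf{Anti-aliasing filter}}. Let $a_s=1$, and sample the output $y_f$ of the filter $\tau\dot y_f=-y_f+y$, $\tau>0$. Put $c'_n=c_n/(1+j\tau\omega_n)$. The bounded change of variables $x=y_f-\sum_nc'_n\xi_n$ gives the form (\ref{eq:plant}), with $A_0=-1/\tau$ and residues $\omega_n^{-2}/(1+j\tau\omega_n)$. These are not real. Hence, for almost every $h$, the filtered rod has no stabilizing finite-order LTI controller, although a static gain stabilizes the unfiltered rod.

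\noindent\textit{\textbf{Free rod}}. Let both ends be free. Apply point forces at $a_1,\dots,a_p$ and measure displacements at $a'_1,\dots,a'_q$. Then $\omega_n=n\pi$, and the entries of $\rho_n$ are $\cos(n\pi a'_i)\cos(n\pi a_l)/(n\pi)^2$. The rigid-body mode contributes $c_0b_0/s^2$, where all entries of $c_0$ and $b_0$ equal one. By Dirichlet's simultaneous approximation theorem, all the cosines tend to one along some sequence $n\to\infty$. Hence, $c_0b_0\in\mc C$. By Corollary \ref{cor:MIMO}, for any given placement and almost every $h$, no finite-order periodic linear controller is stabilizing and satisfies (C2). If $p=q=1$ and the controller is LTI, then Theorem \ref{thm:converse} gives this conclusion without (C2).

In the last three cases, every finite modal truncation is stabilizable and detectable after sampling, for all but countably many $h$. Each truncation therefore has a stabilizing LTI controller, and none of them reveals the obstruction.

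\section{CONCLUSION AND FUTURE WORK}\label{sec:conclusion}
We studied the digital control of structures with infinitely many undamped modes under Assumption \ref{ass}. For SISO plants and almost every sampling period, finite-order LTI stabilization requires a stable finite-dimensional part and, up to sign, an NI flexible part with SANI feedback around it. The conditions on the plant are also necessary for periodic linear controllers with square summable control increments. In balanced coordinates they are sufficient, and a HIGS with a copy of the stable part is then stabilizing.

We have not described the exceptional sampling periods, and we do not know whether (C2) can be dropped for periodic controllers or multivariable plants. It would be useful to quantify how much physical damping removes the obstruction. Also, our necessity results concern only linear controllers. Whether a finite network of HIGS and linear filters can stabilize the free rod under periodic sampling remains open.

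\end{document}
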